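# Directed Cognition and the Limits to Thinking about Thinking

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent pays for time spent thinking about $N$ goods and then chooses one. News is Gaussian, has diminishing returns, and may be arbitrarily correlated across goods. When the goods start out tied, a pairwise version of Gabaix and Laibson's directed cognition algorithm earns at least a share $1/(13\ln N)$ of the rational agent's net payoff, whatever the number of attributes. Under computational hardness hypotheses, no polynomial-time algorithm has a much better guarantee, even in two-column decision trees. If satisfiability requires nearly exponential randomized time, none guarantees a share $(\ln N)^{-1+\varepsilon}$. Under a strong planted clique hypothesis, none improves on the guarantee of directed cognition by more than a constant factor, which is logarithmic in the degree of its running time.

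JEL classification: C61, D83, D91.

Keywords: directed cognition, bounded rationality, myopia, infinite regress, computational complexity.

# 1 Introduction

Deciding what to think about takes thought. Consider an investor who must pick one of many funds. Studying a single firm changes her view of every fund that holds it. She could plan her research with these overlaps in mind, but the planning may be harder than the original choice. Or she could compare her favorite fund with one rival and study the firms on which they differ most.

The second procedure is in the spirit of the directed cognition model of Gabaix and Laibson (2005). Their agent values each cognitive operation as though it were her last. They defend this shortcut on two grounds: it does reasonably well, and rational cognition is infeasible in complex problems. They prove the first claim for two options and leave upper bounds for more options open. They support the second by counting state variables.

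A count of state variables does not exclude some other tractable algorithm that does far better. Hence it does not tell us why a modeler, or an agent, should settle for directed cognition. This paper compares directed cognition with *all* polynomial-time algorithms, in a model with Gaussian news and diminishing returns to thought. There are three results.

*First*, when $N$ goods start out tied, pairwise directed cognition earns at least a share $1/(13\ln N)$ of the rational payoff, net of cognition costs. It also does as well as a rational agent whose news is scaled down by $\sqrt{17\ln N}$. Neither bound depends on the number of attributes or on the covariances. A scaling bound of the same order holds at arbitrary initial beliefs, up to a small additive term.

*Second*, under hardness hypotheses, these guarantees are essentially the best that any tractable theory of attention can offer. This is the main result, Proposition 5. A worst-case hypothesis about satisfiability implies that the power of $\ln N$ cannot be improved. A strong hypothesis about planted cliques implies that a running time of degree $d$ guarantees at most $C\ln(2d)/\ln N$. The hard problems are decision trees with two columns, equally likely branches, and i.i.d. normal payoffs.

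*Third*, some dependence on $d$ is unavoidable. Suppose that goods start out tied and that each attribute is learned at a constant rate until it is known. For large $d$ and $N$, a search over small consideration sets guarantees a share of order $(\ln d)^{1/3}/\ln N$.

These results give a quantitative form to the regress of deciding how to decide (Lipman 1991, Conlisk 1996). More planning keeps raising the constant in the guarantee. Under the strong hypothesis it never changes the order, and multiplying the guarantee by $A$ requires a running time whose *degree* is exponential in $A$. The criterion is a worst-case relative of the bounded optimality of Russell and Subramanian (1995).

The analysis draws on several literatures. Myopic value-of-information rules appear in artificial intelligence (Russell and Wefald 1991) and in simulation (Frazier, Powell, and Dayanik 2008). Liang, Mu, and Syrgkanis (2022) give conditions under which myopic attention is exactly optimal when the payoff-relevant state has one dimension. Beyhaghi and Kleinberg (2019) give constant-factor policies for optional inspection of independent goods. Here there are many goods, and they share attributes.

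On the negative side, Conitzer and Sandholm (2003) and Fu, Li, and Liu (2023) show that exactly optimal deliberation or inspection is hard. Krause and Guestrin (2009) prove hardness for the value of information in discrete graphical models, and Krause and Guestrin (2005) match a greedy guarantee with a hardness bound for an entropy objective. I know of no earlier matching bounds for the payoff from costly sequential Gaussian learning about correlated goods.

The hard instances come from graph constructions of Manurangsi (2017), Chalermsook *et al.* (2017), and Manurangsi, Rubinstein, and Schramm (2021). The new step connects those graphs to cognition. Unless many goods share many attributes, no policy, however adaptive, gains much from the size of the menu.

Section 2 sets out the model and the guarantees. Section 3 studies decision trees. Section 4 compares directed cognition with other algorithms, and section 5 concludes. The proofs are in Appendix A.

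# 2 Models of cognition

## 2.1 A setting with shared attributes

There are $N\ge2$ goods and $m$ sources of information, which may be thought of as attributes. If by time $t$ the agent has spent $\tau_j(t)$ on source $j$, her expectation of the value of good $i$ is

$$a^i_t=x_i+\sum_{j=1}^m v_{ij}\int_0^{\tau_j(t)}\sigma_j(s)\,dz_j(s).\tag{1}$$

The $z_j$ are independent Brownian motions, which she observes as she attends to them. Each $\sigma_j\ge 0$ is deterministic, bounded, and nonincreasing. The loadings $v_{ij}$ are arbitrary real numbers, so one thought can move many beliefs. Thinking costs $q>0$ per unit of time.

A *policy* takes a bounded number of steps. Each step selects a source and a duration, as a function of past observations and private coin flips. The total time $T$ must have finite mean. The agent then takes the good with the highest expectation, so the payoff of the policy is

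$$E\big[\max_i a^i_T-qT\big].$$

Under any policy, $a_t$ is a continuous martingale, and $E[a^i_T]=x_i$. The quadratic variation of a difference of beliefs is

$$\langle a^i-a^k\rangle_t=\sum_j(v_{ij}-v_{kj})^2\int_0^{\tau_j(t)}\sigma_j^2(s)\,ds.\tag{2}$$

## 2.2 Rational cognition

Let $V(x,\sigma)$ be the supremum of payoffs over all policies. The rational agent pays for thinking about goods, but she plans for free. Write $V(x,\kappa\sigma)$ for her value when every $\sigma_j$ is multiplied by $\kappa$.

The case $x=0$ is a *tie*. At a tie, choosing without thought yields zero, so $V(0,\sigma)$ is the whole net surplus from thinking.

## 2.3 Directed cognition

Call the good with the highest current expectation the *leader*, breaking ties toward the lowest index. A cognitive operation compares the leader with one rival $i$ for a time $h$. It divides that time among sources so as to maximize the variance of the news about the *difference* between the two goods. This is done by always attending to the sources with the highest remaining variance rate in (2). Let $s_i(h)$ be the resulting standard deviation.

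The option value of such news is given by Gabaix and Laibson's function

$$w(a,s)=E[(a+su)^+]-a^+,\qquad u\text{ standard normal}.$$

The algorithm has three steps.

**Step 1** With $\ell$ the current leader, compute

$$G=\max_{i,\;h\ge0}\ w\big(a^i-a^\ell,s_i(h)\big)-qh.\tag{3}$$

**Step 2** If $G>0$, carry out a maximizing operation in full. Otherwise stop.

**Step 3** Update beliefs and return to Step 1, unless a preset number of rounds has been reached.

Any number of rounds, even one, is allowed. For a choice between one uncertain good and a sure thing, (3) is Gabaix and Laibson's criterion. With several goods, their operations concern one good at a time. Mine concern a difference, because news that moves both goods equally is useless in comparing them.

Let $V^{DC}$ be the true payoff of the algorithm. From now on $G$ denotes the gain in the first round, and $S(x,\sigma)=\max_ix_i+G$ is the subjective value. The best of all goods is worth at least the better of the two being compared. So every round has a conditional expected net gain of at least the amount (3), which is nonnegative. Hence

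$$S\le V^{DC}\le V.\tag{4}$$

## 2.4 Comparing the two value functions

**Proposition 1** *For every $\kappa>0$,*

$$V(0,\kappa\sigma)\le\big(4\pi\kappa^2\ln N+\tfrac14\big)\,S(0,\sigma).\tag{5}$$

*In particular,*

$$V^{DC}(0,\sigma)\ge\frac{V(0,\sigma)}{13\ln N}\qquad\text{and}\qquad V^{DC}(0,\sigma)\ge V\Big(0,\frac{\sigma}{\sqrt{17\ln N}}\Big).$$

The last inequality has the form of Gabaix and Laibson's Proposition 4, which prices myopia as a loss of information. The next Proposition moves away from a tie.

**Proposition 2** *Let $\bar x$ be the average of the $x_i$. For every $x$ and every $\varepsilon\in(0,1]$,*

$$V^{DC}(x,\sigma)\ \ge\ V\Big(x,\frac{\sigma}{\sqrt{16\pi\ln(N/\varepsilon)}}\Big)-\varepsilon\,\big(\max_ix_i-\bar x\big).$$

Directed cognition can really lose a factor of order $\ln N$. Let $\mu_K$ be the expected maximum of $K$ independent standard normals. Recall that $\mu_K^2\le2\ln K$ and $\mu_K^2/\ln K\to2$. Take $x=0$, all $\sigma_j\equiv1$, and $N=K+2$ with $K$ a power of two. One source loads $+2$ and $-2$ on goods 1 and 2. Another $K$ sources load on the remaining goods through a Hadamard matrix with entries $\pm1$.

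Directed cognition attends only to the first source, so it earns at most $2\sqrt{E[T]}-qE[T]\le1/q$. Spreading time $h$ evenly over the other sources earns at least $\mu_K\sqrt h-qh$, whose maximum is $\mu_K^2/(4q)$.

This particular failure is easy to repair. The rest of the paper asks whether any tractable algorithm can repair all such failures.

# 3 Cognition in decision trees

## 3.1 Two-column trees

In a *box problem*, $\sigma_j=1$ on $[0,1]$ and $\sigma_j=0$ afterward. A box takes one unit of time to read and may be read in part. Reading an exhausted box is pointless, so I impose $\tau_j\le1$.

A *two-column tree* has $N$ starting rows, each with a first payoff of zero. Each row leads with equal probability to $D$ of the boxes in the second column. Box $j$ pays $Dz_j(1)$, where the factor $D$ is a choice of units. This is a box problem with $x=0$. Its loading $v_{ij}$ is 1 if row $i$ leads to box $j$, and 0 otherwise.

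These are shallow versions of the trees in Gabaix and Laibson's experiment, with normal payoffs. Reading a box updates every row that leads to it.

## 3.2 When is planning valuable?

If two rows differ in enough boxes, comparing them earns $\max_h(\sqrt{h/2\pi}-qh)=1/(8\pi q)$. To earn much more, the agent needs boxes that inform her about many rows at once.

**Proposition 3** *In a two-column tree, suppose that any $r$ distinct rows have at most $\beta$ boxes in common, where $r\ge2$ and $\beta\ge1$. If $\beta(4\ln N+8)^r\le q^{-2}$, then*

$$V(0,\sigma)\le\frac{288\ln r}{q}.$$

Once thinking is cheap enough, the number of rows drops out of the bound. The Proposition covers every policy, including those that chase the rows with good early news.

## 3.3 Hiding an opportunity in a tree

A *$K$-biclique* in a bipartite graph consists of $K$ left vertices and $K$ right vertices with all $K^2$ edges present.

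**Proposition 4** *Take a bipartite graph with $N$ vertices on each side, where $N$ is a power of two. Let $K\le N$ be large enough that $\mu_K^2\ge\ln K$, and let $r\ge2$ satisfy*

$$r(4\ln N+8)^r\le\sqrt K.\tag{6}$$

*In time polynomial in $N$, one can construct a two-column tree with $N$ rows and a cost $q\le1$ with the following properties.*

*(a) If the graph has a $K$-biclique, then $V(0,\kappa\sigma)\ge\kappa^2\ln K/(16q)$ for all $\kappa\in(0,1]$.*

*(b) If the graph has no $r$-biclique, then $V(0,\sigma)\le288\ln r/q$.*

In case (a) there is a simple and profitable plan: read one particular set of boxes and then choose. The agent sees all the branches of the tree. Her only difficulty is to work out which boxes to read.

# 4 Comparison with other decision algorithms

## 4.1 Tractable rules

A *rule* is a randomized algorithm that receives a box problem with rational data and carries out a policy. It selects boxes and rational durations, reads binary digits of its observations, and decides when to stop. A rule has *degree* $d\ge1$ if its total running time is $O(\text{size}^d)$, where size is the length of the problem's description. Computation is not charged against its payoff.

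At a tie, one round of directed cognition is a rule of small degree. For each rival it sorts the boxes and maximizes a concave function of $h$ that vanishes at zero. Rounding $h$ down by 0.1 percent loses at most 0.1 percent of $G$. The constants 13 and 17 in Proposition 1 leave room for this.

Like other limits on polynomial-time computation, the next result rests on unproved hypotheses. I consider three. All refer to randomized algorithms that are correct with probability at least $2/3$ for all large $n$.

**H1.** For no $\varepsilon>0$ can 3SAT with $n$ clauses be decided in time $2^{O(n^{1-\varepsilon})}$.

This is a randomized form of the Satisfiability Hypothesis, which the MIT Hardness Group *et al.* (2026) use in place of the exponential time hypothesis. I do not assume the exponential time hypothesis.

The *planted clique problem* with exponent $\delta$ is to distinguish two distributions. The first is a graph on $n$ vertices with independent edges of probability $1/2$. The second adds a clique on $\lceil n^\delta\rceil$ random vertices. Exhaustive search solves the problem in time $n^{O(\ln n)}$.

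**H2.** For some $\delta\in(0,\frac12)$, the planted clique problem cannot be solved in time $n^{O(\ln\ln n)}$.

**H3.** For some $\delta\in(0,\frac12)$ and $c>0$, it cannot be solved in time $O(n^{c\ln n})$.

H3 implies H2. It is a fixed-exponent form of the hypothesis of Manurangsi, Rubinstein, and Schramm (2021).

## 4.2 The limits to planning

**Proposition 5** *Fix any rule of degree $d$. There are two-column trees, with arbitrarily large numbers of rows $N$, on which its payoff $\Pi$ satisfies*

$$\Pi<\lambda\,V(0,\sigma)\qquad\text{and}\qquad\Pi<V(0,\sqrt\lambda\,\sigma),$$

*where*

*(i) under H1, $\lambda=(\ln N)^{-1+\varepsilon}$, for any fixed $\varepsilon\in(0,1)$;*

*(ii) under H2, $\lambda=C\ln\ln N/\ln N$;*

*(iii) under H3, $\lambda=C\ln(2d)/\ln N$.*

*The constant $C$ depends only on the constants in the hypothesis.*

The two inequalities mirror those of Proposition 1. Under any one of the hypotheses, directed cognition has the best attainable power of $\ln N$, whether the loss is measured in payoff or in information. Under H3 it has the best attainable order. The comparison includes every rule with better proxy value functions, deeper lookahead, or richer operators, provided that it runs in polynomial time.

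The modeler faces the same limit as the agent. The proof applies unchanged to an algorithm that reports a number between $\lambda V(0,\sigma)$ and $V(0,\sigma)$, and it rules out such an algorithm. By contrast, the subjective value $S(0,\sigma)$ is always within a factor $13\ln N$ of $V(0,\sigma)$.

## 4.3 What more planning does buy

**Proposition 6** *There is an absolute constant $c_0>0$ with the following property. For every sufficiently large $d$ there are a rule of degree $d$ and a number $N_0$ such that, on every box problem with $x=0$ and $N\ge N_0$, the rule earns at least*

$$\frac{c_0(\ln d)^{1/3}}{\ln N}\,V(0,\sigma).$$

The rule examines every consideration set of a fixed size. It computes a nearly optimal short policy for each one and follows the best of them.

Hence a share $A/\ln N$ can be guaranteed in polynomial time for every constant $A$, once $N$ is large. Under H3, no share $A(N)/\ln N$ with $A(N)\to\infty$ can be.

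# 5 Conclusion

With Gaussian news and diminishing returns, a myopic comparison of two goods secures a share of order $1/\ln N$ of the rational surplus at a tie. Under the stated hypotheses, no tractable rule guarantees much more. In the worst case, the shortfall of directed cognition is essentially the shortfall of tractability itself.

The results have limits. They concern worst cases and large menus, and the constants are too loose to be informative when $N=10$. Other rules may do better on typical problems. The exact order in Proposition 5 needs the strongest of the hypotheses about cliques. Finally, under H3 the return to the degree $d$ is located only between $(\ln d)^{1/3}$ and $\ln d$, and I leave that gap open.

# 6 Appendix A: Proofs

I use two standard facts about a continuous martingale $X$ with $X_0=0$ (Revuz and Yor 1999, chapter IV). First, $\exp(\theta X_t-\theta^2\langle X\rangle_t/2)$ is a supermartingale. Second, if $\langle X\rangle_\infty\le v$, then $P(\sup_tX_t>y)\le e^{-y^2/2v}$ for $y\ge0$.

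## 6.1 Proofs of Propositions 1 and 2

Label the initial leader as good 1. Put $\Delta_i=x_1-x_i$ and $H_i=G+\Delta_i/2$. The functions $s_i$ are those of the first round.

**Lemma 1** *For all $h\ge0$, $\ s_i^2(h)\le2\pi H_i^2+8\pi H_iqh$.*

**Proof.** We have $w(-\Delta,s)\ge E[(su-\Delta)1_{u>0}]=s/\sqrt{2\pi}-\Delta/2$. So (3) gives

$$s_i^2(h)\le2\pi(H_i+qh)^2.$$

This proves the claim when $qh\le H_i$.

The function $s_i^2$ is the maximum of a sum of concave functions under a linear budget. It is therefore concave, and $s_i^2(h)/h$ is nonincreasing. If $H_i>0$, this ratio is at most $8\pi H_iq$ at $h=H_i/q$, which proves the claim for larger $h$. If $H_i=0$, the ratio tends to zero as $h\to0$, so $s_i\equiv0$. ∎

Fix a policy, and let $M^i=(a^i-x_i)-(a^1-x_1)$. By (2), $\langle M^i\rangle_T\le s_i^2(T)$ on every path. When news is scaled by $\kappa$, the payoff of the policy is

$$x_1+E\big[\max_i(\kappa M^i_T-\Delta_i-qT)\big].\tag{7}$$

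For $H_i>0$, define

$$\theta_i=\frac1{4\pi\kappa^2H_i},\qquad Y_i=\kappa M^i_T-\frac{\theta_i\kappa^2}{2}\langle M^i\rangle_T.$$

Then $E[e^{\theta_iY_i}]\le1$, and Lemma 1 gives

$$\kappa M^i_T-qT\le Y_i+H_i/4.\tag{8}$$

*Proposition 1.* At a tie every $H_i$ equals $G$. If $G=0$, every $M^i$ vanishes and $V(0,\kappa\sigma)=0$. Otherwise the $\theta_i$ have a common value $\theta$, and Jensen's inequality gives

$$E[\max_iY_i]\le\frac1\theta\ln\sum_iE[e^{\theta Y_i}]\le4\pi\kappa^2G\ln N.$$

With (7) and (8), this proves (5). The other two claims follow from (4), since $4\pi\ln N+\frac14\le12.93\ln N$ and $\frac{4\pi}{17}+\frac14<0.99$.

*Proposition 2.* Let $L=\ln(N/\varepsilon)$ and $\kappa^2=1/(16\pi L)$, so that $\theta_iH_i=4L$. Since $\Delta_i+G/2\ge H_i/2$, inequality (8) implies

$$\max_i(\kappa M^i_T-\Delta_i-qT)\le\frac G2+\sum_{i:H_i>0}\Big(Y_i-\frac{H_i}4\Big)^+.$$

Goods with $H_i=0$ have $M^i\equiv0$ and satisfy this bound trivially.

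Because $P(Y_i>y)\le e^{-\theta_iy}$, the $i$th term of the sum has mean at most $e^{-L}/\theta_i=\varepsilon H_i/(4LN)$. The sum therefore has mean at most

$$\frac{\varepsilon}{4L}\Big(G+\frac{x_1-\bar x}2\Big)\le\frac G2+\varepsilon(x_1-\bar x).$$

So (7) is at most $S(x,\sigma)+\varepsilon(x_1-\bar x)$, and (4) completes the proof. ∎

## 6.2 Proof of Proposition 3

Call $\sum_jv_{ij}\tau_j$ the *load* of row $i$. It equals the quadratic variation of $a^i$. The first lemma is a weighted form of the counting argument of Kővári, Sós, and Turán (1954).

**Lemma 2** *Let $\tau\in[0,1]^m$ and $\sum_j\tau_j\le B$, and let $k\ge1$ be an integer. If $B>\beta\,2^{(k+1)r}$, then fewer than $2^{k+1}r$ rows have load at least $2^{-k}B$.*

**Proof.** Suppose that $R=2^{k+1}r$ rows do, and let $n_j$ of them lead to box $j$. Then $\sum_j\tau_jn_j/B\ge2^{-k}R=2r$. Sum the time spent on common boxes over all ordered $r$-tuples of distinct rows among these $R$. This gives

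$$\beta R^r\ge\sum_j\tau_j\,n_j(n_j-1)\cdots(n_j-r+1)\ge\sum_j\tau_j\big((n_j-r)^+\big)^r\ge Br^r.$$

The last step is Jensen's inequality with weights $\tau_j/B$, any remaining weight being placed at $n=0$. Hence $B\le\beta2^{(k+1)r}$, a contradiction. ∎

**Lemma 3** *Let $X^1,\dots,X^R$ be continuous martingales that start at zero, each with total quadratic variation at most $v$. Then $Z=\max_l\sup_tX^l_t$ satisfies $\|Z\|_4\le\sqrt{2v(\ln R+2)}$.*

**Proof.** A union bound gives $P\big(Z^2>2v(\ln R+y)\big)\le e^{-y}$ for $y\ge0$. Hence $\|Z^2\|_2\le2v(\ln R+\sqrt2)$. ∎

The argument groups rows by load, as in static bounds on Gaussian maxima (see, for example, Paes Leme *et al.* 2025). Here the loads depend on the news. To deal with this, I index rows by the order in which they reach each load.

*1. A fixed budget.* Fix a policy and $B\ge q^{-2}$, and freeze all beliefs at time $\min(B,T)$. Let $Z_B=\max_i\sup_ta^i_t$ for the frozen process. Let $k_0$ be the least integer with $2^{k_0}\ge\ln N+2$. Since $2^{k_0+1}<4\ln N+8$, Lemma 2 applies on every path for $1\le k\le k_0$.

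Split the path of each $a^i$ into stages. The initial stage lasts until its load reaches $2^{-k_0}B$. For $k=k_0,\dots,1$, stage $k$ runs from the time its load reaches $2^{-k}B$ until the time it reaches $2^{-k+1}B$. No load exceeds $B$.

By Lemma 3, the largest rise of any row in the initial stage has $L^4$ norm at most $\sqrt{2B}$.

For $l\le2^{k+1}r$, let $X^{k,l}$ be the running increment during stage $k$ of the $l$th row to enter that stage. Break ties by index, and let the process be zero if no such row exists. The identity of this row is known when it enters. So $X^{k,l}$ is a stochastic integral with a predictable integrand, and hence a continuous martingale. Its quadratic variation is at most $2^{-k}B$. By Lemma 2, these processes account for every row that enters stage $k$.

Lemma 3 and the triangle inequality now give

$$\|Z_B\|_4\le\sqrt{2B}\Big(1+\sum_{k\ge1}2^{-k/2}\sqrt{\ln(2^{k+1}r)+2}\Big)\le12\sqrt{B\ln r}.\tag{9}$$

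The last step uses $\ln(2^{k+1}r)+2\le(k+5)\ln r$ and $\sum_{k\ge1}2^{-k/2}\sqrt{k+5}<7.1$.

*2. A random budget.* Put $\Lambda=144\ln r$ and $b=\Lambda/q^2$. Separating the cases $T\le b$ and $2^kb<T\le2^{k+1}b$ yields

$$\max_ia^i_T-qT\le Z_b+\sum_{k\ge0}\big(Z_{2^{k+1}b}-q2^kb\big)^+.$$

By (9), $E[Z_b]\le\Lambda/q$. For $y>0$ we have $(z-y)^+\le z^4/(8y^3)$. So the $k$th term of the sum has mean at most

$$\frac{(\Lambda2^{k+1}b)^2}{8(q2^kb)^3}=2^{-k-1}\frac\Lambda q.$$

The payoff is therefore at most $2\Lambda/q$. ∎

## 6.3 Proof of Proposition 4

Identify the left vertices with the vectors of $\mathbb F_2^{\log_2N}$. These are the rows. For each right vertex $j$, create $2N$ boxes $(j,y,e)$, where $y\in\mathbb F_2^{\log_2N}$ and $e\in\mathbb F_2$. Row $i$ leads to $(j,y,\langle i,y\rangle)$ for each neighbor $j$ and each $y$. Give each row enough private boxes to bring its total to $D=N^2$. Choose an integer $1/q$ with

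$$N\sqrt K\le q^{-2}\le4N\sqrt K.$$

*(a)* Spread a time $h\le2KN$ evenly over the $2KN$ boxes that belong to the right vertices of the biclique. Each row of the biclique leads to half of these boxes. Any two such rows share a quarter of them, because distinct linear forms agree at half of the vectors $y$.

The $K$ beliefs are thus distributed as $\frac12\kappa\sqrt h\,(u_0+u_i)$, with independent standard normals $u_0,\dots,u_K$. The payoff is at least $\frac12\kappa\mu_K\sqrt h-qh$. Take

$$h=\frac{\kappa^2\mu_K^2}{16q^2}\le\tfrac12N\sqrt K\ln K\le2KN.$$

The payoff is then at least $\kappa^2\mu_K^2/(16q)\ge\kappa^2\ln K/(16q)$.

*(b)* Any $r$ distinct rows have fewer than $r$ common neighbors, and hence at most $\beta=rN$ common boxes. By (6), $\beta(4\ln N+8)^r\le N\sqrt K\le q^{-2}$. Proposition 3 applies. ∎

## 6.4 Proof of Proposition 5

The plan is to turn a rule that earns too much into a test for bicliques, and then to apply the test to graphs built from hard problems.

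### 6.4.1 From a rule to a test

Given a graph as in Proposition 4, build the tree and put $U=288\ln r/q$. Run the rule repeatedly on simulated boxes, and accept if its average realized payoff exceeds $2U$.

The tree has size $N^{O(1)}$, and the realized payoff has second moment $N^{O(1)}$. By Chebyshev's inequality, $N^{O(1)}$ runs estimate $\Pi$ to within $U/2$ with probability at least $0.9$. A run reads $N^{O(d)}$ digits of normal variables, and these can be sampled in time $N^{O(d)}$ with exponentially small error in total variation. So the test takes time $N^{O(d)}$, with an absolute constant in the exponent.

If the graph has no $r$-biclique, then $\Pi\le U$ and the test rejects with probability at least $0.8$. If $\Pi\ge3U$, it accepts with probability at least $0.8$.

Below, an input of size $n$ to a hard problem is turned into a random graph, with $N,K\to\infty$ as $n\to\infty$. With probability $1-o(1)$, a positive input yields a $K$-biclique and a negative input yields no $r$-biclique. The running time of the test will be one that the relevant hypothesis forbids.

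Suppose that, for all large $n$, the rule earned at least $3U$ on every resulting tree whose graph has a $K$-biclique. Then the test would solve the hard problem. So there are arbitrarily large trees to which Proposition 4(a) applies and on which

$$\Pi<3U=\lambda_0\frac{\ln K}{16q},\qquad\text{where }\lambda_0=13824\,\frac{\ln r}{\ln K}.\tag{10}$$

By Proposition 4(a), both inequalities of Proposition 5 hold on these trees for every $\lambda\in[\lambda_0,1]$. It remains to construct the graphs, check (6) and the running time, and bound $\lambda_0$.

### 6.4.2 Sampling a graph

Both constructions use random sampling in the manner of Berman and Schnitger (1992). Take a distribution over *labels* and a relation of *compatibility* between labels. Given $\alpha\in(0,1]$ and an integer $K\ge8$, let $N$ be the least power of two with $N\alpha\ge2K$. Draw independent labels for $N$ left and $N$ right vertices. Join a left and a right vertex when their labels are compatible.

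**Lemma 4** *(a) If some set of mutually compatible labels has probability $\alpha$, the graph has a $K$-biclique with probability at least $1-4/K$.*

*(b) Suppose there are at most $Q$ sets of labels, $Q\ge2$, each of probability at most $\alpha K^{-3}$, with the following property. Whenever every label in one nonempty family is compatible with every label in another, one of the two families lies inside one of these sets. Let $r=\lceil\ln Q/\ln K\rceil+1$. Then the graph has no $r$-biclique, with probability at least $1-1/K$.*

**Proof.** For (a), the number of labels on each side that fall in the set is binomial with mean at least $2K$. Apply Chebyshev's inequality.

For (b), note that $N\alpha<4K$. So the expected number of vertices with labels in a given set is at most $8K^{-2}\le1/K$. The probability that there are $r$ or more is at most $K^{-r}$. A union bound gives $QK^{-r}\le1/K$. ∎

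### 6.4.3 Part (i)

I use the quasi-linear PCP theorem of Dinur (2007), together with the reduction to bounded occurrences of Papadimitriou and Yannakakis (1991). They provide constants $\varepsilon_0>0$ and $D_0$ and a polynomial-time map with these properties:

- A 3SAT formula with $n_0$ clauses is sent to one with $n$ variables, where $n_0\le n\le n_0(\ln n_0)^{O(1)}$ and each variable occurs in between 1 and $D_0$ clauses.
- If the original formula is satisfiable, so is the new one.
- Otherwise, every assignment violates at least a fraction $\varepsilon_0$ of the new clauses.

What follows is a variant of the construction in Manurangsi (2017) and Chalermsook *et al.* (2017). A *conflict* is either a pair of opposite literals or the set of negations of the literals in a clause. A label is a random set that contains each of the $2n$ literals independently with probability $p$. Two labels are compatible if their union contains no conflict. Put

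$$\alpha=(1-p)^n,\qquad\gamma=\frac{\varepsilon_0}{9D_0},\qquad K=2^{\lfloor\gamma p^3n/3\rfloor}.$$

If the formula is satisfiable, the labels consisting only of true literals satisfy Lemma 4(a).

Suppose it is unsatisfiable. I claim that any set $A$ of $n$ literals contains at least $\gamma n$ disjoint conflicts. Take a maximal disjoint family of conflicts in $A$, say $k$ of them, and delete their literals. What remains assigns at least $n-3k$ variables and falsifies no clause. Any completion therefore violates at most $3kD_0$ clauses. There are at least $n/3$ clauses, so $3kD_0\ge\varepsilon_0n/3$, which proves the claim.

Each conflict has at most three literals. Hence the conflict-free labels contained in $A$ have total probability at most

$$(1-p)^n(1-p^3)^{\gamma n}\le\alpha K^{-3}.$$

Now consider two compatible families. All their labels are conflict-free, and no literal used by one family has its negation used by the other. So one of the families uses at most $n$ literals. Lemma 4(b) applies with $Q=4^n$.

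Let $\eta=\varepsilon/7$, and let $p$ be a power of two with $n^{-\eta}/2<p\le n^{-\eta}$. Then

$$\ln N=\Theta(n^{1-\eta}),\qquad\ln K=\Theta(n^{1-3\eta}),\qquad r=O(n^{3\eta}).$$

Since $\eta<1/7$, condition (6) holds for large $n$. The test takes time $N^{O(d)}=2^{O(n_0^{1-\eta/2})}$, which H1 forbids. Finally, $\ln N\ge\sqrt n$ for large $n$, so (10) gives

$$\lambda_0=O\Big(\frac{n^{2\eta}\ln n}{\ln N}\Big)=o\big((\ln N)^{-1+\varepsilon}\big).$$

### 6.4.4 Parts (ii) and (iii)

This construction follows Manurangsi, Rubinstein, and Schramm (2021). Let $k=\lceil n^\delta\rceil$, and take an integer $l$ with $\ln\ln n\le l\le\ln n$. A label is a uniformly random $l$-tuple of vertices of the input graph. Two labels are compatible if each entry of one is equal or adjacent to each entry of the other. Put

$$\alpha=(k/n)^l,\qquad K=\lfloor k^{l/4}\rfloor.$$

If a clique is planted, the tuples inside it satisfy Lemma 4(a).

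Suppose none is planted, and let $z=2\lceil3\log_2n\rceil$. The probability that some two disjoint sets of $z/2$ vertices are completely joined is at most $n^z2^{-z^2/4}=o(1)$. Outside this event, one of any two compatible families uses fewer than $z$ vertices. The tuples inside a given set of $z$ vertices have probability $\alpha(z/k)^l$, which is at most $\alpha K^{-3}$ for large $n$. Lemma 4(b) applies with $Q=n^z$.

For large $n$,

$$n\le N\le n^l,\qquad\ln K\ge\frac\delta5\,l\ln n\ge\frac\delta5\ln N,\qquad r=O\Big(\frac{\ln n}{l}\Big).$$

The logarithm of the left side of (6) is $O(\ln n)$, while $\ln K/\ln n\to\infty$. So (6) holds. The test takes time $n^{O(dl)}$, and $\lambda_0=O(\ln r/\ln N)$.

Under H2, take $l=\lceil\ln\ln n\rceil$. The running time is $n^{O(\ln\ln n)}$, and $\ln r=O(\ln\ln N)$.

Under H3, take $l=\lfloor c'\ln n/d\rfloor$, where $c'\in(0,1]$ is small enough that the running time is $O(n^{c\ln n})$. The constant $c'$ does not depend on $d$. Then $r=O(d)$, so $\ln r=O(\ln(2d))$. ∎

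## 6.5 Proof of Proposition 6

Fix $A\ge1$ and write $V=V(0,\sigma)$. It suffices to give a rule of degree $\exp(O(A^3))$ that earns $AV/\ln N$ whenever $\ln N\ge b$, where $b=5000A$.

If $G=0$, then $V=0$ and there is nothing to prove. Otherwise choose units of money and time so that $\frac12\le G\le1$ and $q=1$. Each box still has constant loadings until it is exhausted. Subtract the loadings of good 1 from those of every good. This changes no policy's payoff and makes $a^1\equiv0$. By Lemma 1,

$$\text{any reading of total length }h\text{ adds at most }2\pi+8\pi h\text{ to each }\langle a^i\rangle.\tag{11}$$

The bound in (11) is at most $32h$ when $h\ge1$.

The rule computes a lower bound on the payoff of the policy found in step 3 below. It follows that policy if the bound is at least $\frac13$. Otherwise it uses directed cognition, which earns at least $\frac13$. So we may assume that $AV/\ln N>\frac13$. Put $c=V/(2\ln N)$. By Proposition 1, $1/(6A)\le c\le7$.

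*1. A short policy that uses little information.* Take a policy with payoff above $c\ln N$, and let $I$ be the good it chooses. Applying (5) with $\kappa=2$ gives

$$E[T]=E[2a^I_T-T]-2E[a^I_T-T]\le51\ln N.$$

Cut time into windows $[kb,(k+1)b]$, freezing the process at $T$. Let $p_k$ be the law of $I$ given the history at time $kb$. Conditional on that history, define two quantities:

- $g_k$ is the expected increment of $a^I$ during the window, net of the time spent in it.
- $J_k$ is the expected relative entropy of $p_{k+1}$ with respect to $p_k$.

Then

$$\sum_kE[g_k]>c\ln N,\qquad\sum_kE[J_k]\le\ln N,\qquad b\sum_kP(T>kb)\le E[T]+b\le52\ln N.$$

The middle inequality is the chain rule for mutual information. Since $g_k=0$ when $T\le kb$, there are a window and a history at which

$$g_k>\frac c2J_k+\frac{cb}{104}.\tag{12}$$

Boxes have constant rates, so the continuation over this window can be run from the start of the problem. Let $\omega$ be its outcome, $a(\omega)$ the resulting beliefs, and $T'\le b$ its duration. Write $\nu=p_k$, $J=J_k$, and $f(i,\omega)=p_{k+1}(i)/\nu(i)$.

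Let $E_*$ denote expectation when $i$ is drawn from $\nu$ independently of $\omega$. Then

$$E_*[f]=1,\qquad E_*[f\ln f]=J,\qquad E_*[fa^i]-E[T']=g_k.$$

*2. A small consideration set.* This step uses the principle that importance sampling needs a sample size exponential in relative entropy (Chatterjee and Diaconis 2018).

Put $\theta=2/c$ and $L=64\theta^2b$, so that $L=O(A^3)$. By (11), $E_*[e^{2\theta a^i}]\le e^L$. By Markov's inequality, the event $\{f>e^L\}$ has probability at most $e^{-L}$. On this event, Young's inequality gives $\theta f\,(a^i)^+\le f\ln f+e^{\theta a^i}$. Using $f\ln f\ge-1$ off the event, and the Cauchy–Schwarz inequality for the exponential term, we obtain

$$E_*\big[f\,(a^i)^+1_{f>e^L}\big]\le\frac{J+2}\theta=\frac c2J+c.$$

With (12), this gives

$$E_*\big[f\,(a^i)^+1_{f\le e^L}\big]\ge Y:=E[T']+\frac{cb}{104}-c,\qquad\text{where }0\le Y\le2b.$$

Fix an integer $n=\exp(O(A^3))$, depending only on $A$, with $n\ge e^L\ln(2b)$. Draw $n$ goods independently from $\nu$, and add good 1. For given $\omega$ and $y\ge0$, let $P_y$ be the $p_{k+1}$-probability of the goods with $a^i>y$ and $f\le e^L$. Their $\nu$-probability is at least $e^{-L}P_y$. So the sample contains one of them with probability at least

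$$1-(2b)^{-P_y}\ge\Big(1-\frac1{2b}\Big)P_y,$$

by concavity in $P_y\in[0,1]$.

Integrating over $y$ and $\omega$ shows that the best good in the set has expected value at least $Y-1$. Hence, for some set of at most $n+1$ goods including good 1, a policy of duration at most $b$ that chooses within the set earns at least

$$\frac{cb}{104}-c-1\ \ge\ 2Ac+6\ =\ \frac{AV}{\ln N}+6.\tag{13}$$

The inequality uses $b=5000A$ and $Ac\ge\frac16$.

*3. Computing the policy.* The rule examines all of the at most $N^n$ such sets. It simplifies the problem for each set in four ways. "Bounded" below means bounded in terms of $A$ alone.

(a) Call a box *steep* if $v_{ij}^2\ge8\pi+2\pi n$ for some $i$ in the set. By (11), the boxes that are steep for a given good take time at most $1/n$. Read all steep boxes first, at a cost of at most 1. Any policy can still be imitated, and extra information cannot lower the expected maximum.

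(b) Round the remaining loadings to multiples of $1/(n\sqrt{b+1})$. For a policy that spends at most $b+1$ on these boxes, the error in each belief has variance at most $n^{-2}$. So its payoff changes by at most 1. There is now a bounded number $R$ of types of box. Pool each type into one Brownian source with the combined capacity.

(c) Cut each pooled source into pieces of length $1/R$, the last possibly shorter. Read only whole pieces, for a total time of at most $b+1$. A policy of duration $b$ can be imitated by reading each piece when the policy first enters it. The extra cost is at most 1.

(d) What remains has a bounded number of periods and actions, Gaussian increments of bounded dimension and variance, and a Lipschitz terminal payoff. Round the increments to a finite grid of bounded size, fine and wide enough that every policy's payoff changes by at most 1.

Backward induction solves the resulting problem in a bounded number of arithmetic operations. The four simplifications lower the optimal value by at most 4. Running the computed policy in the true problem undoes (b) and (d), which loses at most 2 more. So the computed value less 2 is a lower bound on the true payoff. By (13), this bound is at least $AV/\ln N$ for some set.

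The total running time is $O(\text{size}^{\,n+O(1)})$, so the degree is $\exp(O(A^3))$. ∎
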